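# Shock formation in stochastic optimal control of linear diffusions under discrete time noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a diffusion is controlled continuously but measured at discrete times, its value function is governed by first order Hamilton–Jacobi–Bellman (HJB) equations on the space of beliefs, interlaced with Bayesian updates. This work asks how often and how precisely one must measure to keep these equations from forming shocks. We consider linear dynamics, Gaussian measurements with prescribed times and noise levels, a quadratic control cost, and possibly nonconvex state costs with bounded first and second derivatives. For the isotropic Ornstein–Uhlenbeck process with a terminal cost, we answer the question up to universal constants, for every dimension, horizon and measurement schedule. The deciding number is the ratio of the Kalman filter error to the width of a viscous shock. If it is small, the value function is a classical solution at every belief with a finite first moment, and the optimal control is unique. If it is large, an explicit analytic cost produces a shock. For equidistant measurements of equal precision and nonnegative mean reversion, we obtain such a threshold with running costs as well. We also give a sufficient condition for a particle of which only the position is measured.

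*Keywords:* Stochastic optimal control, partially observed state, Bayesian updates, classical solutions, Bismut formula.

*MSC 2020:* 93E20, 49L20, 93E11, 35F21.

## 1. Introduction

This work studies the regularity of *Stochastic Optimal Control* (SOC) problems in the framework of Bayer, Djehiche, Rezvanova and Tempone [BDRT24]. The controller knows only the conditional law of the state, called the *belief*. This law follows a Fokker–Planck equation between measurements and jumps by Bayes' rule at each of them.

The HJB equation and the optimal feedback are derived in [BDRT24, Theorem 3.9] under the hypothesis that the value function is smooth in the belief. Yet the value function computed for the nonconvex obstacle problem of [BDRT24, Section 5.3] has a singularity, and optimal paths from its two sides go opposite ways. Under full observation and nondegenerate noise, the HJB equation is parabolic and has no such kink. The kink is therefore due to a lack of information, which suggests the following question.

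> *How often, and how precisely, must one measure for the value function to be smooth at every belief?*

Two features make the question delicate:

- between measurements the belief moves deterministically, so nothing stops characteristics from crossing;
- a measurement injects only finite-dimensional noise into an infinite-dimensional state, and for a non-Gaussian belief this noise does not point in the direction in which the control acts.

### Literature review

The smoothness hypothesis of [BDRT24] is kept in the HJB theorem of [BBST25], which develops a maximum principle for the same model. The numerical method of [BBST26] avoids solving the HJB equation. For observations in continuous time, the standard theory uses viscosity solutions [GS00]. Linear systems with Gaussian priors reduce to a parabolic equation in the mean [Won68], and finite-dimensional statistics for a fixed non-Gaussian prior appear in [BK83].

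The closest regularity result we know is due to Bouchard and Tan [BT25]. They prove uniqueness of the optimal control and differentiability in the measure when the control is adapted to a Brownian common noise and acts along it. Their work has applications to continuous time partial observation. No such noise is present between discrete measurements. Restoration of uniqueness by common noise is also known in linear–quadratic mean field games [Fog18]. Symmetry breaking in fully observed control is studied in [Kap05], where the value function remains smooth at positive noise. We know of no earlier threshold for regularity in terms of measurement noise.

Three of our tools have known sources. The gradient formula is of Bismut–Elworthy–Li type [EL94]; see [FT02] for nonlinear equations. The continuation of a short time solution through an a priori gradient bound follows the pattern of [Del02]. Combinations of observations from which an unknown state cancels are the error contrasts of statistics [PT71] and the parity relations of fault detection [CW84].

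### Our contribution

Consider, in $\mathbb R^d$,

$$dX_t=(-\theta X_t+\alpha_t)\,dt+b\,dW_t,\qquad Y_i=X_{t_i}+\varepsilon_iZ_i,$$

with cost $\mathbb E[\int_0^TC|\alpha_t|^2dt+g(X_T)]$. Here $g$ is $L$-Lipschitz and $C^2$ with bounded Hessian. Let $z(t)$ be the variance per coordinate of the Kalman filter started from a known state, and set

$$R=\frac{L}{2Cb^2}\,\sup_{t\le T}\,e^{-\theta(T-t)}\sqrt{z(t)}.\tag{1.1}$$

Theorem 4.3 gives the following answer.

1. If $R\le1/170$, then for every such $g$ the value function is a classical solution at all beliefs with a finite first moment. The optimal control is unique, and the first order optimality condition is sufficient.
2. If $R\ge10$, then for an explicit analytic $g$ the value function has a shock at a Gaussian belief, from which there are at least two optimal controls.

The constants do not depend on $d$, $T$, $\theta$, the schedule $(t_i,\varepsilon_i)$ or the Hessian of $g$.

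Theorem 4.4 includes running costs, for $\theta\ge0$ and measurements with constant spacing $h$ and noise $\varepsilon$. When $T$ and $1/\theta$ are large, the threshold reads

$$h\lesssim C^2b^2/L^2\qquad\text{and}\qquad \varepsilon^2h\lesssim C^4b^6/L^4 .$$

We have not optimized the constants. We do not treat nonlinear drifts, controlled noise levels, or the quadratic and discontinuous state costs of the obstacle example. The shocks we construct occur at beliefs of small variance, which need not be visited from a given prior.

### Outline of this work

Section 2 explains the mechanism on an example. Section 3 proves a regularity criterion for general linear systems. Section 4 derives the thresholds for the Ornstein–Uhlenbeck process, and Section 5 treats position measurements. The appendices contain the passage from curvature bounds to classical solutions and the estimates on the Kalman variance.

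## 2. A motivating example

Take $d=1$, $\theta=0$, $b=1$, $C=\frac12$ and $g(x)=-\log\cosh(Lx)$. Under full observation, the HJB equation $\partial_tV+\frac12\partial_{xx}V-\frac12(\partial_xV)^2=0$ has the solution

$$V^{\rm full}(t,x)=-\log\cosh(Lx)-\tfrac12L^2(T-t).\tag{2.1}$$

Its derivative is a viscous shock of width $1/L$.

Under discrete observations, let $\widehat U(t,m,z)$ be the value at the belief $\mathcal N(m,z)$. As in [BDRT24, Section 4], it formally satisfies

$$\partial_t\widehat U+\partial_z\widehat U-\tfrac12(\partial_m\widehat U)^2=0$$

between measurements. At $t_i$ it is convolved in $m$ with a Gaussian of variance $z^2/(z+\varepsilon_i^2)$. Steepening thus alternates with smoothing, and the smoothing degenerates as $z\to0$. For a non-Gaussian belief, the update is not a convolution at all.

Two measurements do what one cannot. In the absence of control,

$$Y_2-Y_1=W_{t_2}-W_{t_1}+\varepsilon_2Z_2-\varepsilon_1Z_1$$

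is observed, and it is Gaussian whatever the initial law. Tilting the probability by an exponential of this variable translates the state after $t_2$ by a constant. A translation of any initial belief can therefore be traded, exactly, for a smooth and observable change of measure. The next section turns this into a curvature bound.

## 3. General theory

### 3.1. Formulation of the problem

Fix times $0=t_0<t_1<\dots<t_n<t_{n+1}=T$, constants $\varepsilon_i,b,C>0$, and matrices $A,B,H$ with $\|B\|\le1$. Matrix norms are operator norms. Let $\mathcal P_1$ be the set of probability measures on $\mathbb R^d$ with a finite first moment. Starting from $X_t\sim\mu\in\mathcal P_1$, consider

$$dX_s=AX_s\,ds+B(\alpha_s\,ds+b\,dW_s),\qquad Y_i=HX_{t_i}+\varepsilon_iZ_i\quad(t_i>t).\tag{3.1}$$

The initial state, the Brownian motion $W$ and the standard Gaussian vectors $Z_i$ are independent. The value function is

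$$V(t,\mu)=\inf_\alpha\mathbb E\Big[\int_t^T\big(C|\alpha_s|^2+f(X_s)\big)ds+g(X_T)\Big],$$

where $\alpha$ is square integrable and adapted to the observations.

Throughout, $f$ and $g$ are $C^2$ with bounded first and second derivatives. In this section, $L>0$ is any number such that

$$\|e^{(T-t)A^\top}\nabla g\|_\infty+\int_t^T\|e^{(u-t)A^\top}\nabla f\|_\infty\,du\le L\qquad\text{for all }t.\tag{3.2}$$

Let $\xi$ be the uncontrolled state with $\xi_t\sim\mu$, and let $\eta_i=H\xi_{t_i}+\varepsilon_iZ_i$. Put $\mathcal F_s=\sigma(\eta_i:t<t_i\le s)$, and let $\pi_s$ be the law of $\xi_s$ given $\mathcal F_s$. Write $\mu^m$ for the translate of $\mu$ by $m\in\mathbb R^d$. The controlled state issued from $\mu^m$ is

$$X_s=\xi_s+m_s,\qquad m_s=e^{(s-t)A}m+\int_t^se^{(s-u)A}B\alpha_u\,du.\tag{3.3}$$

We have $Y_i=\eta_i+Hm_{t_i}$, and $m_{t_i}$ is determined by earlier observations. By induction, the admissible controls are exactly the square integrable $(\mathcal F_s)$-progressive processes. The belief at time $s$ is $\mu_s=\pi_s^{m_s}$.

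We call $\alpha$ an *extremal* if it satisfies the first order condition

$$\alpha_s=-\frac{B^\top p_s}{2C},\qquad p_s=\mathbb E\Big[e^{(T-s)A^\top}\nabla g(X_T)+\int_s^Te^{(u-s)A^\top}\nabla f(X_u)\,du\,\Big|\,\mathcal F_s\Big].\tag{3.4}$$

Let $\mathcal G(\alpha)$ denote the generator of (3.1).

**Definition 3.1** (Regular problem). The problem is *regular* if the following hold.

(i) The map $m\mapsto V(t,\mu^m)$ has a Lipschitz gradient, uniformly in $(t,\mu)\in[0,T]\times\mathcal P_1$.

(ii) From every $(t,\mu)$ there is exactly one extremal. It is optimal, and it has the feedback form $\alpha_s=-\frac1{2C}B^\top\nabla_mV(s,\mu_s^m)|_{m=0}$.

(iii) On each $[t_i,t_{i+1})\times\mathcal P_1$, the function $V$ is $C^1$ in $t$ and has a flat derivative $\phi(t,\mu,x)=\frac{\delta V}{\delta\mu}(t,\mu,x)$. The functions $\phi,\nabla_x\phi,\nabla_x^2\phi$ are jointly continuous, with the weak topology in $\mu$, and the last two are bounded. Moreover,

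$$\partial_tV(t,\mu)+\inf_\alpha\big\{\langle\mu,\mathcal G(\alpha)\phi(t,\mu,\cdot)+f\rangle+C|\alpha|^2\big\}=0.\tag{3.5}$$

The problem has a *shock* at $(t,\mu)$ if $m\mapsto V(t,\mu^m)$ is not differentiable at $0$.

Property (iii) gives, on $\mathcal P_1$, the $\mathcal S^{1,1}$ regularity assumed in [BDRT24, Theorem 3.9]. It implies differentiability along translations, so a shock rules out both (i) and (iii).

### 3.2. Dynamic programming and curvature

Dividing $X$ and $\alpha$ by $b$, and the cost by $2Cb^2$, we assume for the rest of Section 3 that $b=1$ and $C=\frac12$. Let $J(m,\alpha)$ be the cost of $\alpha$ in (3.3), and define

$$w_s(m)=V(s,\pi_s^m),\qquad \Phi_{t,s}(m,\alpha)=\mathbb E\Big[\int_t^s\big(\tfrac12|\alpha_u|^2+f(X_u)\big)du+w_s(m_s)\Big].$$

The quantity to be bounded is the *curvature*

$$k(t)=\sup_{\mu\in\mathcal P_1}\ \sup_{a\ne0}\frac{|V(t,\mu^a)+V(t,\mu^{-a})-2V(t,\mu)|}{|a|^2}\in[0,\infty].$$

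We have $k(t)\le K$ if and only if every map $m\mapsto V(t,\mu^m)$ has a $K$-Lipschitz gradient. Clearly $k(T)\le\|\nabla^2g\|_\infty$.

**Lemma 3.2** (Dynamic programming). *Optimal controls exist. They are extremals, and hence satisfy $|\alpha|\le L$. For $t\le s\le T$ we have $w_t(m)=\min_\alpha\Phi_{t,s}(m,\alpha)$, and the continuation after $s$ of an optimal control is almost surely optimal from $(s,\mu_s)$. If $k(s)<\infty$ and the continuation of $\alpha$ after $s$ is optimal, then $p_s=\nabla w_s(m_s)$.*

*Proof.* Projecting a control onto the ball of radius $L$ saves at least $L\int(|\alpha|-L)_+$ in control cost. By (3.2), it adds at most this amount to the state cost. We thus have a decision problem with finitely many stages, whose actions range over a weakly compact subset of $L^2$ and whose costs are lower semicontinuous. Existence and dynamic programming follow by the usual backward induction with measurable selection; see [BS78] and [BDRT24, Theorem 3.8].

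The derivative of $J$ in $\alpha$ is $\alpha+B^\top p$, which gives (3.4). Finally, the conditional cost of an optimal continuation, as a function of the translation at time $s$, touches $w_s$ from above at $m_s$. Its gradient there is $p_s$. ∎

**Lemma 3.3** (Short times). *For every $K>0$ there is $\delta>0$ with the following property. If $k(s)\le K$ and $s-\delta\le t\le s$, then $k(t)\le3K$, and $\Phi_{t,s}(m,\alpha)-\frac14\mathbb E\int_t^s|\alpha|^2$ is convex in $\alpha$.*

*Proof.* The second difference of $\Phi_{t,s}$ in a direction $(a,\zeta)$ equals $\mathbb E\int_t^s|\zeta|^2$, up to an error of at most

$$2e^{2\delta\|A\|}\big(K+\delta\|\nabla^2f\|_\infty\big)\Big(|a|^2+\delta\,\mathbb E\int_t^s|\zeta|^2\Big).$$

For small $\delta$, this error is at most $3K|a|^2+\frac12\mathbb E\int_t^s|\zeta|^2$. This proves the convexity claim. It also shows that $\Phi_{t,s}+\frac32K|m|^2$ is jointly convex and that $\Phi_{t,s}-\frac32K|m|^2$ is concave in $m$. Minimizing over $\alpha$, we find that $w_t+\frac32K|m|^2$ is convex and $w_t-\frac32K|m|^2$ is concave. ∎

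Although translations form only a $d$-dimensional family, they decide regularity in all directions.

**Theorem 3.4** (Classical solutions). *If $k$ is bounded on $[0,T]$, then the problem is regular.*

The proof is given in Appendix A.

### 3.3. A gradient formula

**Definition 3.5** (Weights and contrasts). A *weight* on $[t,s]$ is an $\mathbb R^d$-valued variable

$$N=\int_t^s\nu(u)\,dW_u+\sum_{t<t_i\le s}c_iZ_i,$$

with deterministic matrix coefficients. If $s<T$, we require in addition that $N$ be a *contrast*, that is, a linear function of the $\eta_i$ with $t<t_i\le s$. We set

$$\sigma^2=\|\operatorname{Cov}N\|,\qquad\gamma(u)=e^{(u-t)A}-\mathbb E[\xi_uN^\top].$$

Neither $\sigma$ nor $\gamma$ depends on $\mu$, and $\gamma(u)=e^{(u-s)A}\gamma(s)$ for $u\ge s$.

**Lemma 3.6** (Gradient formula). *Let $N$ be a weight on $[t,s]$, let $w_t$ be differentiable at $m$, and let $\alpha$ be optimal from $\mu^m$. Put*

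$$G=\int_t^s\big(\tfrac12|\alpha_u|^2+f(X_u)\big)du+\begin{cases}w_s(m_s),&s<T,\\ g(X_T),&s=T.\end{cases}$$

*Then*

$$\nabla w_t(m)=\mathbb E\Big[NG+\int_t^s\gamma(u)^\top\nabla f(X_u)\,du+\gamma(s)^\top p_s\Big].\tag{3.6}$$

*Proof.* For $a\in\mathbb R^d$, change the probability by the density $\Lambda_a=e^{a\cdot N}/\mathbb Ee^{a\cdot N}$. Under the new measure, $\xi_t$ still has law $\mu$. By the Cameron–Martin theorem, $W-\int_t^{\cdot\wedge s}\nu^\top a\,du$ and $Z_i-c_i^\top a$ are standard noises, independent of each other and of $\xi_t$.

The uncontrolled state driven by these noises is $\xi_u-\mathbb E[\xi_uN^\top]a$. Its observations differ from the $\eta_i$ by deterministic vectors, so $\alpha$ is admissible for it. With initial translation $m+a$ and control $\alpha$, the resulting state is $X_u+\gamma(u)a$. Hence

$$w_t(m+a)\le\mathbb E\Big[\Lambda_a\Big(\int_t^T\big(\tfrac12|\alpha_u|^2+f(X_u+\gamma(u)a)\big)du+g(X_T+\gamma(T)a)\Big)\Big],$$

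with equality at $a=0$. The right side is differentiable in $a$, since the costs grow linearly and $N$ is Gaussian and independent of $\xi_t$. The gradients of the two sides at $a=0$ therefore agree.

By (3.4), the terms involving $\gamma(u)$ with $u\ge s$ add up to $\gamma(s)^\top\mathbb Ep_s$. If $s<T$, then $N$ is $\mathcal F_s$-measurable. The cost after $s$ that multiplies $N$ may then be replaced by its conditional expectation $w_s(m_s)$. ∎

### 3.4. The regularity criterion

Let $\Sigma(t,u)$ be the covariance of $\xi_u$ given $\xi_t$ and $\mathcal F_u$. This is the deterministic covariance of the Kalman filter started at time $t$ from a known state. Set

$$M(t,u)=\big\|\nabla^2\big(f*\mathcal N(0,\Sigma(t,u))\big)\big\|_\infty\le\|\nabla^2f\|_\infty.$$

**Theorem 3.7** (Regularity criterion). *Let $r>0$ and $\Theta\ge\sup_{0\le u\le r}\|e^{uA}\|$. Let $\kappa:[0,T]\to(0,\infty)$ be continuous on $[0,T)$, with $k\le\kappa$ on a neighborhood of $T$ in $[0,T]$ and*

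$$\Theta\,\sup_t\int_t^{(t+r)\wedge T}\kappa(u)\,du<\log2.\tag{3.7}$$

*Suppose that every $t<T$ admits a weight on an interval $[t,s]$ of length at most $r$, with $s=T$ or $s\ge t+r/2$, such that*

$$3L\sigma+2\Theta\Big(\|\gamma(s)\|\,\kappa(s)+\int_t^s\|\gamma(u)\|\,M(t,u)\,du\Big)\le\kappa(t).\tag{3.8}$$

*Then $k\le\kappa$ on $[0,T]$, and the problem is regular.*

*Proof.* Let $t^*=\inf\{t:k\le\kappa\text{ on }[t,T]\}<T$ and $K=\kappa(t^*)+1$. Apply Lemma 3.3 at a time slightly larger than $t^*$. It gives $k\le3K$ on $I^*=[t^*-\delta,t^*]\cap[0,T]$ for some $\delta\in(0,r/2)$.

Let $\bar k=3K$ on $I^*$ and $\bar k=\kappa$ on $(t^*,T]$. By (3.7), we may shrink $\delta$ so that $\Theta\int_t^{(t+r)\wedge T}\bar k\le\log2$ for all $t\in I^*$. Fix $t\in I^*$ and its weight. Then $s>t^*$, so $k(s)\le\kappa(s)$.

Let $\alpha,\alpha'$ be optimal from $\mu^m,\mu^{m'}$, with the same noises, and put

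$$\Xi(u)=|m-m'|+\int_t^u|\alpha-\alpha'|.$$

By (3.3) and Lemma 3.2, we have $|m_u-m_u'|\le\Theta\,\Xi(u)$ and $|\alpha_u-\alpha_u'|\le\bar k(u)|m_u-m_u'|$. Gronwall's lemma gives, almost surely,

$$\Xi(s)\le2|m-m'|,\qquad|m_u-m_u'|\le2\Theta|m-m'|\quad(t\le u\le s).\tag{3.9}$$

We now compare the three terms of (3.6) at $m$ and $m'$.

The control costs in $G$ and $G'$ differ by at most $L\int_t^s|\alpha-\alpha'|\le L|m-m'|$. Extend $\tilde m_u=m_u-m'_u$ beyond $s$ by the free flow $e^{(u-s)A}$. The remaining parts of $G$ and $G'$ differ by at most

$$\|\nabla g\cdot\tilde m_T\|_\infty+\int_t^T\|\nabla f\cdot\tilde m_u\|_\infty\,du\le L\,\Xi(s),$$

by (3.2) and (3.3). Thus $|G-G'|\le3L|m-m'|$. Testing against unit vectors gives the dimension-free bound

$$|\mathbb E[N(G-G')]|\le3L\sigma|m-m'|.$$

Given $\xi_t$ and $\mathcal F_u$, the variable $\xi_u$ is Gaussian with covariance $\Sigma(t,u)$, while $m_u$ and $m'_u$ are known. Therefore

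$$|\mathbb E[\nabla f(X_u)-\nabla f(X'_u)]|\le2\Theta M(t,u)|m-m'|.$$

Finally, $|p_s-p_s'|\le2\Theta\kappa(s)|m-m'|$.

By (3.6) and (3.8), $k(t)\le\kappa(t)$ for every $t\in I^*$. Hence $t^*=0$ and $k\le\kappa$ everywhere. Lemma 3.3 bounds $k$ near $T$, so $k$ is bounded and Theorem 3.4 applies. ∎

## 4. The threshold for an Ornstein–Uhlenbeck process

In this section $A=-\theta\,\mathrm{Id}$ and $B=H=\mathrm{Id}$, with general $b$ and $C$. We write $\Sigma(t,u)=z(t,u)\,\mathrm{Id}$ and $z(u)=z(0,u)$.

The precision collected in an interval $I$ is $\Pi(I)=\sum_{t_i\in I}\varepsilon_i^{-2}$. We call an open interval $I\subset(0,T)$ *blind* if

$$b^2|I|\,\Pi(I)<1 .$$

This means that its measurements, taken together, do not resolve the Brownian displacement over $I$. Let $\tau_0$ be the supremum of the lengths of blind intervals. For $\theta\ge0$ and $L$ as in (3.2), define

$$\tau=\min\Big(\tau_0,\frac1\theta\Big),\qquad\mathrm{Pe}=\frac{L\sqrt\tau}{2Cb},\qquad F=\frac\tau{2C}\sup_t\int_t^{(t+6\tau)\wedge T}M(t,u)\,du.$$

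Here $\mathrm{Pe}$ is a Péclet number: it compares controlled and diffusive displacements over the time $\tau$. Note that $F\le3\tau^2\|\nabla^2f\|_\infty/C$.

### 4.1. Regularity at small Péclet number

**Theorem 4.1** (Regularity). *Let $\theta\ge0$, and let the schedule be arbitrary. If $\kappa_0:=7\,\mathrm{Pe}+3F\le0.06$, then the problem is regular. For $t<T$, the Lipschitz constant of $\nabla_mV(t,\mu^m)$ is at most*

$$\frac{2C\kappa_0}{\tau}\Big(1+\sqrt{\frac\tau{T-t}}\Big).$$

*Proof.* Measure time in units of $\tau$, space in units of $b\sqrt\tau$, and cost in units of $2Cb^2$. This preserves blindness, $\mathrm{Pe}$ and $F$. It gives $b=\tau=1$, $C=\frac12$ and $L=\mathrm{Pe}$.

We apply Theorem 3.7 with $r=6$, $\Theta=1$ and

$$\kappa(t)=\kappa_0\big(1+(T-t)^{-1/2}\big)\quad(t<T),\qquad\kappa(T)=\|\nabla^2g\|_\infty+1.$$

Lemma 3.3 gives $k\le\kappa$ near $T$. Condition (3.7) holds because $0.06\,(6+2\sqrt6)<\log2$. We check (3.8) in three cases, in each of which $\gamma$ is a scalar in $[0,1]$.

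*Case 1: $T-t\le6$.* Take $s=T$ and $N=(T-t)^{-1}\int_t^Te^{-\theta(u-t)}dW_u$. Then

$$\gamma(u)=e^{-\theta(u-t)}\frac{T-u}{T-t},\qquad\sigma^2\le\frac1{T-t}.$$

The left side of (3.8) is at most $3\,\mathrm{Pe}\,(T-t)^{-1/2}+2F\le\kappa(t)$.

*Case 2: $T-t>6$ and $\tau_0=1$.* Take $s=t+5$, and count time from $t$. The intervals $I_1=(0,2)$ and $I_2=(3,5)$ are not blind, so $\Pi(I_j)\ge\frac12$. Put

$$\omega_i=(-1)^j\frac{\varepsilon_i^{-2}}{\Pi(I_j)}\quad\text{for }t_i\in I_j,\qquad\omega_i=0\quad\text{otherwise}.$$

Since $\sum\omega_i=0$, the initial state cancels in

$$\sum_i\omega_ie^{\theta t_i}\eta_i=\int_0^5\chi(u)e^{\theta u}dW_u+\sum_i\omega_ie^{\theta t_i}\varepsilon_iZ_i,\qquad\chi(u)=\sum_{t_i>u}\omega_i.\tag{4.1}$$

We have $0\le\chi\le1$, and $\chi=1$ on $[2,3]$. By Jensen's inequality,

$$\Gamma:=\int_0^5\chi(u)e^{2\theta u}du\ge e^{5\theta}.$$

Let $N$ be the contrast (4.1) divided by $\Gamma$. Then

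$$\gamma(u)=e^{-\theta u}\Big(1-\frac1\Gamma\int_0^u\chi(v)e^{2\theta v}dv\Big),\qquad\sigma^2\le\frac{\Gamma+4e^{10\theta}}{\Gamma^2}\le5.$$

Since $\gamma(5)=0$, the left side of (3.8) is at most $3\sqrt5\,\mathrm{Pe}+2F\le\kappa_0$.

*Case 3: $T-t>6$ and $\tau_0>1$.* Now $\theta=1$. Take $s=t+5$ and $N=0$. Since $\kappa(s)\le2\kappa_0$, the left side of (3.8) is at most $4e^{-5}\kappa_0+2F\le\kappa_0$. ∎

### 4.2. Shocks at large Péclet number

**Theorem 4.2** (Shock formation). *Let $\theta=0$, $f=0$ and*

$$g(x)=-2Cb^2\log\cosh\frac{Lx_1}{2Cb^2}.\tag{4.2}$$

*Suppose that $(t,t+\ell)$ is blind and that $\lambda:=L\sqrt\ell/(2Cb)\ge7$. Then, for all sufficiently small $z\ge0$, there is a shock at $(t,\mathcal N(0,z\,\mathrm{Id}))$, and there are at least two optimal controls from this point.*

A blind interval may contain many noisy measurements, and a symmetric strategy could use the first one to pick a side. We must show that an optimal strategy picks a side before seeing any of them.

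*Proof.* Normalize $b=1$ and $C=\frac12$. Count time from $t$ and discard the earlier measurements. Let $\alpha$ be optimal from $\mathcal N(0,z\,\mathrm{Id})$. By (3.4), it is a bounded martingale directed along the first axis. We treat it as a scalar and write

$$\alpha_s=\alpha_0+\sum_{t_i\le s}D_i,\qquad d_i=\|D_i\|_{L^2},\qquad\bar\alpha=\frac1\ell\int_0^\ell\alpha_s\,ds,$$

where $\alpha_0$ is deterministic.

The beliefs are Gaussian with deterministic variance $z_s\le z+s$. The first coordinate of their mean is

$$\hat x_s=\int_0^s\alpha_u\,du+\sum_{t_i\le s}\Delta_i .$$

The Kalman corrections $\Delta_i$ are martingale differences that do not depend on the control. Their variances satisfy $\sigma_i^2\le(z+t_i)^2/\varepsilon_i^2$. Since the interval is blind, for small $z$ we have

$$\sum_{t_i<\ell}\frac{\sigma_i^2}{t_i^2}\le\frac1\ell,\qquad\mathbb E|\xi_{\ell,1}|=\sqrt{\frac{2(\ell+z)}\pi}\le\sqrt\ell.\tag{4.3}$$

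*Step 1: the control changes little.* The value at $(s,\mathcal N(m,z_s\mathrm{Id}))$ depends only on $m_1$; call it $U_s(m_1)$. It is concave, being an infimum of concave functions. Using the constant control $y/s$ on $[0,s]$ and Jensen's inequality, we get

$$U_0(0)\le\frac{y^2}{2s}+U_s(y)\qquad\text{for all }y\in\mathbb R.$$

Insert $y=\hat x_s$, take expectations, and compare with $U_0(0)=\mathbb E[\frac12\int_0^s\alpha_u^2du+U_s(\hat x_s)]$. This yields

$$s\,\mathbb E\int_0^s\alpha_u^2\,du\le\mathbb E\hat x_s^2 .$$

Now $\hat x_s=s\alpha_0+\sum_{t_i\le s}[(s-t_i)D_i+\Delta_i]$. By orthogonality of martingale differences,

$$\sum_{t_i\le s}s(s-t_i)d_i^2\le\sum_{t_i\le s}\big((s-t_i)d_i+\sigma_i\big)^2.$$

Expanding the square and using $2d_i\sigma_i\le\frac12t_id_i^2+2\sigma_i^2/t_i$, we obtain

$$\sum_{t_i\le s}t_i(s-t_i)d_i^2\le4s\sum_{t_i\le s}\frac{\sigma_i^2}{t_i}.$$

Integrate this against $s^{-3}ds$ over $(0,\ell)$, and note that $t_i\int_{t_i}^\ell(s-t_i)s^{-3}ds=\frac12(1-t_i/\ell)^2$. With (4.3), this gives

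$$\mathbb E(\bar\alpha-\alpha_0)^2=\sum_{t_i<\ell}\Big(1-\frac{t_i}\ell\Big)^2d_i^2\le8\sum_{t_i<\ell}\frac{\sigma_i^2}{t_i^2}\le\frac8\ell.\tag{4.4}$$

*Step 2: the control is large.* The constant control $L$ and the bound $g(x)\le\log2-Lx_1$ show that

$$U_0(0)\le\log2-\tfrac12L^2T.$$

By Itô's formula, the expected cost after time $\ell$ is at least $\mathbb EV^{\rm full}(\ell,X_{\ell,1})$, with $V^{\rm full}$ from (2.1). Since $\log\cosh y\le|y|$ and $|X_{\ell,1}|\le\ell|\bar\alpha|+|\xi_{\ell,1}|$, it follows that

$$U_0(0)\ge\mathbb E\Big[\frac\ell2\bar\alpha^2-L\ell|\bar\alpha|\Big]-L\sqrt\ell-\tfrac12L^2(T-\ell).$$

Combining the two bounds,

$$\ell\,\mathbb E(|\bar\alpha|-L)^2\le2\lambda+2\log2.\tag{4.5}$$

*Step 3: conclusion.* By (4.4), (4.5) and the triangle inequality in $L^2$,

$$\sqrt\ell\,|\alpha_0|\ge\lambda-\sqrt8-\sqrt{2\lambda+2\log2}>0\qquad\text{for }\lambda\ge7.$$

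The reflection $x\mapsto-x$ turns $\alpha$ into another optimal control, with initial value $-\alpha_0$. The costs of these two controls are concave in the initial translation, with slopes $\mp\alpha_0$ at zero. Hence $U_0(y)\le U_0(0)-|\alpha_0||y|$, and $U_0$ is not differentiable at $0$. ∎

### 4.3. The two thresholds

**Theorem 4.3** (Terminal costs, arbitrary schedule). *Let $f=0$, $\theta\in\mathbb R$ and $L>0$, and define $R$ by (1.1).*

1. *If $R\le1/170$, the problem is regular for every $g\in C^2$ with bounded Hessian and $\|\nabla g\|_\infty\le L$.*
2. *If $R\ge10$, the problem with terminal cost (4.2) has a shock at a Gaussian belief, from which there are at least two optimal controls.*

*Proof.* Set

$$\tilde t=\int_0^te^{-2\theta(T-u)}du,\quad\tilde X_{\tilde t}=e^{-\theta(T-t)}X_t,\quad\tilde\alpha_{\tilde t}=e^{\theta(T-t)}\alpha_t,\quad\tilde\varepsilon_i=e^{-\theta(T-t_i)}\varepsilon_i.\tag{4.6}$$

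This gives a problem with $\theta=0$ and the same $b$, $C$, $g$ and $R$. Shocks and boundedness of the curvature are preserved. In view of Theorem 3.4, we may thus assume $\theta=0$.

Lemma B.1(a) then gives $R/\sqrt2\le\mathrm{Pe}\le\sqrt2R$. In the first case, $7\,\mathrm{Pe}<0.06$ and Theorem 4.1 applies. In the second, $\mathrm{Pe}>7$, so some blind interval satisfies the hypothesis of Theorem 4.2. ∎

**Theorem 4.4** (Running costs, equidistant measurements). *Let $\theta\ge0$, $t_i=ih$, $T=(n+1)h$ and $\varepsilon_i=\varepsilon$. For $L>0$, put*

$$\tau_*=\min\Big\{T,\ \frac1\theta,\ \max\Big(h,\frac{\varepsilon\sqrt h}b\Big)\Big\},\qquad\mathrm{Pe}_*=\frac{L\sqrt{\tau_*}}{2Cb}.$$

1. *If $\mathrm{Pe}_*\le10^{-4}$, the problem is regular for all $f,g\in C^2$ with bounded Hessians such that*
$$\|\nabla g\|_\infty+\min(T,1/\theta)\,\|\nabla f\|_\infty\le L.\tag{4.7}$$
2. *If $\mathrm{Pe}_*\ge20$, the problem with $f=0$ and terminal cost (4.2) has a shock.*

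*Proof.* Condition (4.7) implies (3.2). By Lemma B.1(b),

$$7\,\mathrm{Pe}+3F\le217\,\mathrm{Pe}\le217\sqrt2\,\mathrm{Pe}_*,$$

so the first claim follows from Theorem 4.1.

For the second, let $I=(T-\tau_*/4,T)$. Then $\theta|I|\le\frac14$, and $b^2|I|\Pi(I)\le\frac12$ by the same lemma. The change of variables (4.6) multiplies $|I|$ by a factor in $[e^{-1/2},1]$, and $\Pi(I)$ by at most $e^{1/2}$. The image of $I$ is therefore blind, with $\lambda\ge\frac12e^{-1/4}\mathrm{Pe}_*>7$. Apply Theorem 4.2. ∎

## 5. Multidimensional example: position measurements

The criterion of Section 3 does not require the controlled component to be measured. Let $X=(q,v)\in\mathbb R^{d_0}\times\mathbb R^{d_0}$ and

$$dq_s=v_s\,ds,\qquad dv_s=\alpha_s\,ds+b\,dW_s,\qquad Y_i=q_{ih}+\varepsilon Z_i,\qquad T=(n+1)h.$$

Let $\tau$ now denote the smallest positive multiple of $h$ with $b^2\tau^4\ge\varepsilon^2h$.

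**Theorem 5.1** (Position measurements). *There is a universal $c>0$ with the following property. If $L$ satisfies (3.2), $\tau\le1$ and*

$$\frac{L\sqrt\tau}{b}+\tau\|\nabla^2g\|_\infty+\tau^2\|\nabla^2f\|_\infty\le cC,$$

*then the problem is regular. In particular, for fixed costs, horizon and noise levels, it is regular for all sufficiently small $h$.*

*Proof.* Measure $t$, $q$, $v$ and the cost in units of $\tau$, $b\tau^{3/2}$, $b\tau^{1/2}$ and $2Cb^2$. Then $b=\tau=1$ and $C=\frac12$. Moreover, $h=1/j$ for an integer $j$, and $\varepsilon^2\le j$. Since the original $\tau$ is at most one, the new $L$, $\|\nabla^2f\|_\infty$ and $\|\nabla^2g\|_\infty$ are at most $c$.

We use Theorem 3.7 with $r=4$, $\Theta=5$, $\kappa=0.03$ on $[0,T)$ and $\kappa(T)=c$. Condition (3.7) holds. If $c\le0.01$, Lemma 3.3 gives $k\le\kappa$ near $T$. For $T-t\le4$, take $s=T$ and $N=0$; the left side of (3.8) is then at most $250c$.

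For $T-t>4$, take $s=t+4$. The initial state cancels in the second differences

$$\eta_i-2\eta_{i+j}+\eta_{i+2j}=\int(1-|u-t_i-1|)_+\,dW_u+\varepsilon(Z_i-2Z_{i+j}+Z_{i+2j}).$$

Let $S_1$ and $S_2$ be their averages over $t_i\in(t,t+1]$ and $t_i\in(t+1,t+2]$. Each has variance at most $\frac23+6\varepsilon^2/j\le7$ per coordinate. With $S=(S_1,S_2)$,

$$Q:=\mathbb E[\xi_sS^\top]=\begin{pmatrix}c_1&c_1-1\\1&1\end{pmatrix}\otimes\mathrm{Id},$$

where $c_1\in[2,3]$ is the average of $s-t_i-1$ over the first block. The $2\times2$ factor has determinant one.

The contrast $N=(Q^{-1}e^{4A})^\top S$ satisfies $\gamma(s)=0$. Both $\sigma$ and $\sup_{[t,s]}\|\gamma\|$ are bounded by universal constants. The left side of (3.8) is thus at most a universal multiple of $c$, and (3.8) holds once $c$ is small. ∎

## Appendix A. Details on classical solutions

We prove Theorem 3.4, with $b=1$ and $C=\frac12$. Let $K>0$ bound $k$, and let $\delta$ be given by Lemma 3.3. Property (i) is immediate.

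**Uniqueness of extremals.** Suppose that extremals issued at time $s$ are unique, and hence optimal, for every belief. This is trivial for $s=T$. Let $\alpha$ be an extremal issued at $t\in[s-\delta,s]$. Conditionally on $\mathcal F_s$, its continuation is an extremal, so $p_s=\nabla w_s(m_s)$ by Lemma 3.2.

Equation (3.4) then says that $\alpha|_{[t,s]}$ is a critical point of the strictly convex functional $\Phi_{t,s}(m,\cdot)$. Hence $\alpha$ is unique. Backward induction and Lemma 3.2 give (ii).

**Convergence of minimizing sequences.** Let $\alpha^*$ be the optimal control, and take a partition $(s_j)$ of $[t,T]$ with mesh at most $\delta$. Given a control $\alpha$, let $\hat\alpha^j$ be the optimal control restarted from its belief at $s_j$. Telescoping the cost and using Lemma 3.3, we get

$$J(m,\alpha)-w_t(m)\ge\frac14\sum_j\mathbb E\int_{s_j}^{s_{j+1}}|\alpha-\hat\alpha^j|^2.$$

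The feedback is Lipschitz in the translation, so Gronwall's lemma bounds $|\hat\alpha^j-\alpha^*|$ by a constant times $|m_{s_j}-m^*_{s_j}|$. By induction on $j$, every minimizing sequence converges to $\alpha^*$ in $L^2$.

**The flat derivative.** Fix an interval $[t_i,t_{i+1})$. A *policy* is a nonanticipative Borel function $\vartheta(u,y)$ of $u\in[t_i,T]$ and $y=(y_{i+1},\dots,y_n)$, with $|\vartheta|\le L$. Policies are given the topology of local convergence in Lebesgue measure.

Let $\phi^\vartheta(t,x)$ be the cost of the control $\vartheta(u,\eta)$ from $(t,\delta_x)$, and let $\phi^0$ be the cost of the zero control. Then $V(t,\mu)=\min_\vartheta\langle\mu,\phi^\vartheta(t,\cdot)\rangle$, and

$$\psi^\vartheta(t,x):=\phi^\vartheta(t,x)-\phi^0(t,x)=\int\mathbb E\Big[\Psi\prod_{j>i}\varphi_{\varepsilon_j}(y_j-H\xi_{t_j})\Big]dy.$$

Here $\varphi_\varepsilon$ is the density of $\mathcal N(0,\varepsilon^2\mathrm{Id})$, the process $\xi$ starts from $x$ at time $t$, and

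$$\Psi=\int_t^T\big(\tfrac12|\vartheta(u,y)|^2+f(\xi_u+m_u)-f(\xi_u)\big)du+g(\xi_T+m_T)-g(\xi_T).$$

The path $m_u$ is given by (3.3) with $m=0$ and control $\vartheta(\cdot,y)$. It is bounded and does not depend on $x$, while $\xi$ is affine in $x$.

Differentiating under the integral, we see that $\psi^\vartheta$ and its first two $x$-derivatives are uniformly bounded. By dominated convergence, they are jointly continuous in $(t,x,\vartheta)$. The same formula shows that the family $(\psi^\vartheta)$ is equicontinuous in $(t,x)$.

Let $\vartheta^{t,\mu}$ be the optimal policy, extended by zero before $t$. It is unique almost everywhere, because $\eta$ has a positive density. Suppose that $t'\to t$ and that $\mu'\to\mu$ weakly. Boundedness and equicontinuity give

$$\sup_\vartheta\big|\langle\mu',\psi^\vartheta(t',\cdot)\rangle-\langle\mu,\psi^\vartheta(t,\cdot)\rangle\big|\to0.$$

Thus $\vartheta^{t',\mu'}$ is a minimizing sequence for $(t,\mu)$, and it converges to $\vartheta^{t,\mu}$. Consequently

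$$\phi(t,\mu,x):=\phi^{\vartheta^{t,\mu}}(t,x)$$

has the continuity and boundedness properties in (iii). By optimality,

$$\langle\nu-\mu,\phi(t,\nu,\cdot)\rangle\le V(t,\nu)-V(t,\mu)\le\langle\nu-\mu,\phi(t,\mu,\cdot)\rangle.\tag{A.1}$$

Applied along segments, (A.1) and the continuity of $\phi$ show that $\phi$ is a flat derivative of $V$.

**The equation.** Let $t<s<t_{i+1}$. On $[t,s]$ the control is deterministic, and we may assume $|\alpha|\le L$. Let $\mu_u$ be the resulting belief. By (A.1) and Itô's formula, $V(s,\mu_s)-V(s,\mu)$ lies between the two numbers

$$\int_t^s\langle\mu_u,\mathcal G(\alpha_u)\phi(s,\nu,\cdot)\rangle\,du,\qquad\nu\in\{\mu,\mu_s\}.$$

As $s\downarrow t$, we have $\mu_u\to\mu$ in the Wasserstein distance $W_1$, uniformly in $\alpha$ and $u\in[t,s]$. Both numbers therefore equal $\int_t^s\langle\mu,\mathcal G(\alpha_u)\phi(t,\mu,\cdot)\rangle du+o(s-t)$, uniformly in $\alpha$. Dynamic programming now gives (3.5) for the right derivative in time, with the infimum restricted to $|\alpha|\le L$.

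This restriction is inactive. Indeed, (A.1) with $\nu=\mu^m$ gives $\langle\mu,\nabla_x\phi\rangle=\nabla w_t(0)$. The unconstrained minimizer $-B^\top\nabla w_t(0)$ thus has norm at most $L$.

Finally, $V(\cdot,\mu)$ is continuous and has a continuous right derivative, so it is $C^1$. ∎

## Appendix B. Derivation of the variance bounds

**Lemma B.1.** *In the setting of Section 4, the following hold.*

*(a) If $\theta=0$, then $\frac12b^2\tau\le\sup_uz(u)\le2b^2\tau$.*

*(b) In the setting of Theorem 4.4, we have $\tau\le2\tau_*$, and $I=(T-\tau_*/4,T)$ satisfies $b^2|I|\Pi(I)\le\frac12$. Under (4.7), we also have $F\le70\,\mathrm{Pe}$.*

*Proof.* We use the units of the proof of Theorem 4.1, so that $b=\tau=1$, $C=\frac12$ and $0\le\theta\le1$. Variances are computed in one coordinate.

We start with a lower bound. Suppose that $0<\ell\le u-t$, $\theta\ell\le1$ and $\ell\,\Pi((u-\ell,u])\le1$. Put $c(v)=\mathbb E[\xi_v(W_u-W_{u-\ell})]\in[0,\ell]$. The Gaussian variable

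$$W_u-W_{u-\ell}-\sum_{u-\ell<t_i\le u}\frac{c(t_i)}{\varepsilon_i}Z_i$$

is independent of $\xi_t$ and of the observations up to time $u$. Its variance is at most $2\ell$. Its covariance with $\xi_u$ is $c(u)\ge\ell/2$, and $c(u)=\ell$ if $\theta=0$. By the Cauchy–Schwarz inequality,

$$z(t,u)\ge\ell/8,\qquad\text{and}\qquad z(t,u)\ge\ell/2\ \text{ if }\theta=0.\tag{B.1}$$

(a) Applying (B.1) inside blind intervals gives $\sup z\ge\frac12$. For the upper bound, note first that $z(u)\le u$. If $1<\ell\le u$, then $I=(u-\ell,u)$ is not blind. The precision-weighted average of its observations estimates $\xi_u$ with mean square error at most $\ell+1/\Pi(I)\le2\ell$. Let $\ell\downarrow1$.

(b) Put $\rho=\max(h,\varepsilon\sqrt h)$. An open subinterval of $(0,T)$ of length $\ell\ge2\rho$ contains at least $\ell/(2h)$ observation times, so it is not blind. Hence $\tau_0\le\min(T,2\rho)$. This gives $\tau\le2\tau_*$ and $\rho\ge\frac12$. We distinguish two cases.

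If $\rho\ge2h$, then $\rho=\varepsilon\sqrt h$. Any interval $I$ of length at most $\rho/2$ contains at most $\rho/h$ observation times, and so satisfies $|I|\Pi(I)\le\frac12$. This covers $(T-\tau_*/4,T)$. It also shows that (B.1) applies with $\ell(u)=\min(\frac14,u-t)$.

If $\rho<2h$, then $h>\frac14$, and $(T-\tau_*/4,T)$ contains no observation time. Now (B.1) applies with $\ell(u)=\min(\frac14,u-t')$, where $t'$ is the latest among $t$ and the observation times up to $u$.

In both cases, $[t,(t+6)\wedge T]$ splits into at most $25$ pieces, on each of which $\ell(u)$ is the smaller of $\frac14$ and the distance to the left endpoint. A piece of length $l$ contributes at most $2l+\frac12$ to $\int\ell(u)^{-1/2}du$. Therefore

$$\int_t^{(t+6)\wedge T}z(t,u)^{-1/2}du\le\sqrt8\,\Big(12+\frac{25}2\Big)<70.$$

Gaussian integration by parts gives $M(t,u)\le\|\nabla f\|_\infty\,z(t,u)^{-1/2}$. Since $\min(T,1/\theta)\ge1$, condition (4.7) gives $\|\nabla f\|_\infty\le\mathrm{Pe}$. Thus $F\le70\,\mathrm{Pe}$. ∎
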